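\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Rp}{\mathbb{R}^+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\begin{flushright}$\Box$\end{flushright}}

\title{Stabilizing translation invariant kernels for linear system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A nonzero translation invariant kernel $f(s-t)$ never generates a space of BIBO stable impulse responses. In this paper, we ask which second kernels make it stable by multiplication. For continuous $f$, we give a necessary condition and a sufficient condition in terms of the concentration function $Q$ of its spectral measure. When the second kernel is a scale mixture of an exponentially decaying kernel that is positive near the origin, we obtain an explicit necessary and sufficient condition for every such $f$. For kernels $b(s)b(t)f(s-t)$ with a non-increasing envelope $b\geq0$, our necessary condition is also sufficient if the spectral measure has an atom, a bounded density, or a piecewise monotone density. For these envelopes, neither general condition can be improved when $Q$ is known only up to constant factors. Finally, for $b(t)=(1+t)^{-\alpha}$, the critical exponent is $1-d/2$, where $d$ is the lower $L^\infty$ dimension of the spectral measure.
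\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Stabilizing translation invariant kernels}{Stabilizing translation invariant kernels}

\section{Introduction}

Kernel methods estimate the impulse response of a linear time invariant system by regularization in a Reproducing Kernel Hilbert Space (RKHS) \cite{Pillonetto10,Chen12}. The kernel is called \emph{stable} if every element of this space is integrable, and thus describes a BIBO stable system. Starting from the operator test of \cite{Carmeli06}, Dinuzzo proved that a nonzero translation invariant kernel $f(s-t)$ is never stable \cite[Lemma 8]{Dinuzzo}. He also gave sufficient conditions for the stability of relaxation kernels and of mixtures of exponentially warped kernels \cite[Lemma 7]{Dinuzzo}. Translation invariant kernels remain useful as models of smoothness and oscillation, so they are usually multiplied by a decaying factor \cite{Chen18,Zorzi18}. The question is then how much decay is needed.

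The best studied case is the amplitude modulated kernel $b(s)b(t)f(s-t)$. Chen \cite[Proposition 3.3]{Chen18} showed that $b\in L^1$ is sufficient for stability, see also \cite{Khosravi23}. In discrete time, Bisiacco and Pillonetto \cite{Bisiacco20} showed that stable kernels have finite trace. This extends Dinuzzo's result and makes $b\in\ell^2$ necessary. Recently, Fang, Zhang and Chen \cite{Fang26} showed that $b\in L^2$ is sufficient when $f$ is the Laplace kernel or a related Sobolev kernel. For a general $f$ and $b(t)=(1+t)^{-\alpha}$, these results leave the whole range $1/2<\alpha\leq1$ undecided. Another line of work, on admissible control operators, contains an exact characterization of Laplace--Carleson embeddings on $L^\infty$ \cite{Jacob21}. As we explain below, it covers products of $f$ with relaxation kernels. A weaker notion of stability, which translation invariant kernels can satisfy, is studied in \cite{Pillonetto26}.

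In this paper, we show that the decay needed by a continuous $f$ is governed by the largest spectral mass $Q(\delta)$ in a frequency band of width $\delta$. Theorem \ref{THM1} gives a necessary condition and a sufficient condition for the stability of $G(s,t)f(s-t)$ with a general factor $G$. Theorem \ref{THM2} gives a single necessary and sufficient condition, valid for every continuous $f\neq0$, when $G$ is a scale mixture of the kind considered in \cite{Dinuzzo}. It contains Dinuzzo's instability result as the case of a unit mass at the origin. For non-increasing envelopes $b\geq0$, Theorem \ref{THM3} gives an exact criterion for all spectra with an atom, a bounded density, or a piecewise monotone density. Theorem \ref{THM4} shows that, for these envelopes, both conditions of Theorem \ref{THM1} are optimal for every concentration function. Theorem \ref{THM5} finds the critical value of $\alpha$ for every continuous $f\neq0$, including those with singular continuous spectrum. Proofs are collected in the appendix.

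\section{Stability and spectral concentration}

We consider causal systems, so all kernels are defined for times in $\Rp=[0,\infty)$. Discrete time is discussed in Subsection \ref{SECD}.

\subsection{The gain of a kernel}

Throughout, a \emph{kernel} is a function of the form
\[
K(s,t)=\sum_i\phi_i(s)\phi_i(t),
\]
with countably many real Borel functions $\phi_i$, such that $K(t,t)$ is bounded on bounded sets. Every continuous positive semidefinite kernel has this form. So do products of kernels, and so do the mixtures used below (expand in an orthonormal basis of $L^2$ of the mixing measure). The unit ball of the RKHS $\mathcal H$ consists of the functions $\sum_ic_i\phi_i$ with $\sum_ic_i^2\leq1$, see \cite[Theorem 4.21]{Steinwart08}.

A \emph{test function} is a real Borel function $u$ with bounded support and $|u|\leq1$. We set
\[
K[u]=\iint K(s,t)u(s)u(t)\,ds\,dt=\sum_i\left(\int\phi_iu\right)^2 .
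\]
For a Borel set $A\subset\Rp$, the \emph{gain} $S_A(K)$ is the supremum of $K[u]$ over test functions that vanish outside $A$. We write $S=S_{\Rp}$. The next lemma restates the test of \cite{Carmeli06} and adds some elementary rules.

\begin{lem}\label{LEM1}
We have
\begin{equation}\label{EQ1}
S_A(K)^{1/2}=\sup_{\|h\|_{\mathcal H}\leq1}\int_A|h(t)|\,dt,
\end{equation}
and $K$ is stable if and only if $S(K)<\infty$. If $A$ is the union of countably many disjoint Borel sets $A_j$, then
\begin{equation}\label{EQ2}
\sum_jS_{A_j}(K)\leq S_A(K)\leq\Big(\sum_jS_{A_j}(K)^{1/2}\Big)^2 .
\end{equation}
If $K\geq0$ pointwise on $A\times A$, then $S_A(K)=\iint_{A\times A}K$.
\end{lem}

By (\ref{EQ1}), the gain is continuous along increasing sequences of sets. It can only increase when another kernel is added to $K$.

\subsection{The concentration function}

From now on, $f\neq0$ is a continuous function such that $f(s-t)$ is positive semidefinite. By Bochner's theorem,
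\[
f(t)=\int_{\Rp}\cos(\omega t)\,d\mu(\omega)
\]
for a finite non-negative \emph{spectral measure} $\mu\neq0$. We use L\'evy's concentration function of $\mu$ and a rescaled version of it:
\[
Q(\delta)=\sup_{a\geq0}\mu([a,a+\delta]),\qquad m(t)=t\,Q(1/t),
\]
with $Q(1/0)=f(0)$. The function $Q$ is non-decreasing and positive on $(0,\infty)$. Covering a long interval by short ones gives
\begin{equation}\label{EQ3}
Q(x)\leq\lceil x/\delta\rceil\,Q(\delta)\quad(x,\delta>0),\qquad m(s)\leq2m(t)\quad(s\leq t).
\end{equation}
Given a kernel $G=\sum_i\phi_i\otimes\phi_i$, we write $G\cdot f$ for the kernel $G(s,t)f(s-t)$. With $\widehat v(\omega)=\int v(t)e^{-\ii\omega t}dt$, we have
\begin{equation}\label{EQ4}
(G\cdot f)[u]=\sum_i\int_{\Rp}|\widehat{\phi_iu}|^2\,d\mu .
\end{equation}

\section{Damping a translation invariant kernel}

On a time window of length $T$, frequencies closer than $1/T$ cannot be told apart. This leads to the following estimate.

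\begin{lem}\label{LEM2}
If the Borel set $A$ lies in an interval of length $T>0$, then every kernel $G$ satisfies
\[
\frac15\,Q(1/T)\,S_A(G)\leq S_A(G\cdot f)\leq2\pi\,m(T)\int_AG(t,t)\,dt .
\]
\end{lem}

The upper bound is a form of the large sieve inequality, and we use Gallagher's argument \cite{Gallagher67}. Closely related estimates appear in \cite{Strichartz90,Last96}, and for $G=1$ in the finite-horizon results of \cite{Jacob21}. To pass to the whole time axis, define
\[
W(s,t)=Q\!\left(\frac1{\max\{s,t\}}\right),\qquad
U=\int_0^\infty\left(\int_{\{t:\,m(t)>x^2\}}G(t,t)\,dt\right)^{1/2}dx .
\]
The function $W$ is a kernel. It has the same form as the TC kernel $e^{-\rho\max\{s,t\}}$, with the exponential replaced by $Q(1/t)$.

\begin{thm}\label{THM1}
For every kernel $G$ and every continuous $f\neq0$,
\[
\frac1{60}\,S(GW)\leq S(G\cdot f)\leq32\pi\,U^2 .
\]
Hence $G\cdot f$ is stable if $U<\infty$, and it is stable only if the pointwise product $GW$ is stable. When $G$ has non-negative values, the latter condition reads
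\[
\int_0^\infty\!\!\int_0^\infty G(s,t)\,Q\!\left(\frac1{\max\{s,t\}}\right)ds\,dt<\infty .
\]
\end{thm}

The necessary condition is thus an ordinary integral whenever $G\geq0$, even if $f$ oscillates. For $G=1$ it diverges, since the square $[0,T]^2$ contributes at least $Tm(T)$. This recovers \cite[Lemma 8]{Dinuzzo}.

\section{Mixtures of warped kernels}

Let $\Gamma$ be a kernel such that, for some $c,C,\varepsilon>0$ and $0<\eta\leq1$,
\begin{equation}\label{EQ5}
\Gamma(s,t)\geq c\quad(s,t\leq\eta),\qquad\Gamma(t,t)\leq Ce^{-\varepsilon t}\quad(t\geq0).
\end{equation}
Given an integer $k\geq0$ and a finite non-negative measure $\nu$ on $\Rp$, consider
\begin{equation}\label{EQ6}
G(s,t)=(st)^k\int_{\Rp}\Gamma(\rho s,\rho t)\,d\nu(\rho).
\end{equation}

\begin{thm}\label{THM2}
Assume (\ref{EQ5}) and (\ref{EQ6}). For every continuous $f\neq0$, the kernel $G\cdot f$ is stable if and only if
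\begin{equation}\label{EQ7}
\int_{\Rp}\frac{Q(\rho)}{\rho^{2k+2}}\,d\nu(\rho)<\infty,
\end{equation}
where the integrand is $+\infty$ at $\rho=0$. The gain $S(G\cdot f)$ is comparable to this integral, with constants that depend only on $\Gamma$ and $k$.
\end{thm}

The warped mixtures of \cite{Dinuzzo} have $\Gamma(s,t)=G_0(e^{-s},e^{-t})$ for a kernel $G_0$ on $[0,1]^2$. Condition (\ref{EQ5}) holds if $G_0$ is continuous, $G_0(1,1)>0$ and $G_0(x,x)\leq Cx^\varepsilon$. This includes the TC and stable spline kernels. For such $G_0$ and $f=1$, Theorem \ref{THM2} replaces the assumption of \cite[Lemma 7]{Dinuzzo}, that the support of $\nu$ avoids the origin, by the exact condition $\int\rho^{-2k-2}d\nu<\infty$. The choice $\nu=\delta_0$, $k=0$ gives \cite[Lemma 8]{Dinuzzo} once more.

Relaxation kernels correspond to $\Gamma(s,t)=e^{-s-t}$ and $k=0$. If also $\nu(\{0\})=0$, then $(G\cdot f)[u]$ is the squared norm of the Laplace transform of $u$ in $L^2(\nu\otimes\mu)$. This case of Theorem \ref{THM2} follows from the theorem of Jacob, Partington, Pott, Rydhe and Schwenninger \cite[Theorem 2.3]{Jacob21}, which also allows measures that are not products. Our proof shares their pairing of dyadic decay rates with dyadic time windows, but needs no analyticity or smoothness of $\Gamma$. For instance, $\Gamma$ may be the indicator of $[0,1]^2$.

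\section{Amplitude modulated kernels}

An \emph{envelope} is a non-increasing function $b:\Rp\to\Rp$. We now study
\[
K_b(s,t)=b(s)b(t)f(s-t),
\]
and say that $b$ \emph{stabilizes} $f$ if $K_b$ is stable. Here the factor $G=b\otimes b$ has rank one, so distant time scales stay perfectly correlated in $G$. With $B(t)=\int_0^tb$, define
\[
N(b)=\int_0^\infty b(t)B(t)Q(1/t)\,dt,\qquad
U(b)=\int_0^\infty\left(\int_{\{m>x^2\}}b^2\right)^{1/2}dx .
\]
Since $S(GW)=2N(b)$, Theorem \ref{THM1} becomes
\begin{equation}\label{EQ8}
\frac1{30}\,N(b)\leq S(K_b)\leq32\pi\,U(b)^2 .
\end{equation}
The monotonicity of $Q$, the bound $B(t)\geq tb(t)$, and (\ref{EQ3}) give, for all $T>0$,
\begin{equation}\label{EQ9}
N(b)\geq\frac{Q(1/T)B(T)^2}2,\qquad N(b)\geq\frac{m(1)}2\int_1^\infty b^2 .
\end{equation}

\subsection{An exact criterion for regular spectra}

Let $Q^*(\delta)$ be the supremum of $\mu(E)$ over Borel sets $E$ of Lebesgue measure $|E|\leq\delta$. We call $\mu$ \emph{regular} if $Q^*\leq CQ$ on $(0,\infty)$ for some constant $C$.

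\begin{thm}\label{THM3}
Every envelope satisfies
\[
S(K_b)\leq2\pi\int_0^\infty b(t)B(t)Q^*(1/t)\,dt .
\]
Hence, if $\mu$ is regular, $K_b$ is stable if and only if $N(b)<\infty$. The measure $\mu$ is regular if it has an atom, or a bounded density, or a density that is monotone on each of finitely many intervals covering almost all of $\Rp$.
\end{thm}

The proof splits the time axis as in the rearrangement inequality of Jodeit and Torchinsky \cite{Jodeit71}.

\subsection{Both general conditions are optimal}

Fix a continuous $f_0\neq0$ with concentration function $Q_0$, and let $N_0(b)$ and $U_0(b)$ be computed from $Q_0$. Let $\mathcal C$ be the class of all $f$ whose concentration function satisfies
\[
Q_0(\delta)\leq Q(\delta)\leq9\,Q_0(\delta),\qquad\forall\delta>0 .
\]

\begin{thm}\label{THM4}
For every $f_0$ as above and every envelope $b$:
\begin{enumerate}
\item[(i)] $b$ stabilizes at least one $f\in\mathcal C$ if and only if $N_0(b)<\infty$;
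\item[(ii)] $b$ stabilizes every $f\in\mathcal C$ if and only if $U_0(b)<\infty$.
\end{enumerate}
\end{thm}

In (i), the most favorable spectrum has a single peak. In (ii), the least favorable one comes from a random Cantor construction tuned to $b$. Random measures of this type are classical \cite{Kahane85}, and random constructions combined with Khintchine's inequality are used to prove sharpness of Fourier estimates for measures in \cite{Basak25}. The extra step here is to spread each halving of the Cantor set over several scales, in proportions determined by $b$.

\subsection{The critical decay rate}

The lower $L^\infty$ dimension of $\mu$ is
\[
d=\liminf_{\delta\to0}\frac{\log Q(\delta)}{\log\delta},
\]
and it lies in $[0,1]$ by (\ref{EQ3}).

\begin{thm}\label{THM5}
Let $b(t)=(1+t)^{-\alpha}$ with $\alpha\geq0$. For every continuous $f\neq0$, the kernel $K_b$ is stable if $\alpha>1-d/2$ and unstable if $\alpha<1-d/2$.
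\end{thm}

We can also say exactly when the earlier $L^1$ and $L^2$ conditions are sharp.

\begin{cor}\label{COR1}
The envelopes that stabilize $f$ are precisely the integrable ones if and only if $\mu$ has an atom. They are precisely the square integrable ones if and only if $\mu$ has a bounded density.
\end{cor}

\subsection{Examples}

The Gaussian and Mat\'ern kernels have bounded spectral densities, so the power envelope stabilizes them exactly for $\alpha>1/2$. For $f(t)=\cos t$ the condition is $\alpha>1$. The Bessel kernel $f=J_0$ has spectral density $2/(\pi\sqrt{1-\omega^2})$ on $[0,1)$, and Theorem \ref{THM3} gives stability exactly for $\alpha>3/4$. If $\mu$ is the middle-thirds Cantor measure, the critical exponent is $1-\log2/\log9\approx0.685$.

To see the difference between the two conditions in (\ref{EQ8}), let $Q_0(\delta)$ be comparable to $\min\{\delta,1\}^d$ with $0<d<1$, and take
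\[
b(t)=(e+t)^{-1+d/2}\,\big(\log(e+t)\big)^{-\beta},\qquad\beta\geq0 .
\]
Then $N_0(b)<\infty$ if and only if $\beta>1/2$, while $U_0(b)<\infty$ if and only if $\beta>1$. By Theorem \ref{THM4}, for $1/2<\beta\leq1$ this envelope stabilizes some members of $\mathcal C$ and fails to stabilize others.

\subsection{Discrete time}\label{SECD}

In discrete time, $\mu$ is carried by $[0,\pi]$, and stability means that the RKHS is contained in $\ell^1$.

\begin{lem}\label{LEM3}
Let $\mu$ be carried by $[0,\pi]$, and let $(b_n)_{n\geq0}$ be non-negative and non-increasing. The discrete kernel $b_nb_lf(n-l)$ is stable if and only if $K_b$ is stable for $b(t)=b_{\lfloor t\rfloor}$.
\end{lem}

Multiplying $b$ by a function bounded above and away from zero does not affect stability. Therefore the stability conditions given by (\ref{EQ8}) and by Theorems \ref{THM3} and \ref{THM5} also hold in discrete time.

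\section{Summary}

We have turned the instability of continuous translation invariant kernels into quantitative conditions on the damping they need. The conditions are exact for the scale mixtures (\ref{EQ6}), and for non-increasing envelopes when the spectrum is regular. For other spectra they determine the critical power of decay, but they do not decide envelopes with $N(b)<\infty=U(b)$. Theorem \ref{THM4} shows that deciding those cases requires more than the size of the concentration function up to constant factors.

\appendix

\section{Proofs}

\textbf{Proof of Lemma \ref{LEM1}:}
By the description of the unit ball, $\sup_{\|h\|\leq1}\int hu=K[u]^{1/2}$ for each test function $u$. Taking the supremum over $u$ gives (\ref{EQ1}). Norm convergence in $\mathcal H$ implies pointwise convergence, so an inclusion $\mathcal H\subset L^1$ has closed graph and is bounded. Thus stability is equivalent to $S(K)<\infty$.

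The upper bound in (\ref{EQ2}) follows from (\ref{EQ1}). For the lower bound, take finitely many test functions $u_j$ vanishing outside $A_j$, and independent random signs $\epsilon_j$. Then $\sum_j\epsilon_ju_j$ is a test function, and the mean of $K[\sum_j\epsilon_ju_j]$ is $\sum_jK[u_j]$. The last claim follows by taking for $u$ the indicator of $A\cap[0,T]$ and letting $T\to\infty$.
\eop

\textbf{Proof of Lemma \ref{LEM2}:}
Let $t_0$ be the center of the interval. For a bounded real function $v$ vanishing outside $A$, put $F(\omega)=\int v(t)e^{-\ii\omega(t-t_0)}dt$, so that $|F|=|\widehat v|$. Both $|F|$ and $|F'|$ are even, and Plancherel's theorem gives
\[
\int_0^\infty|F|^2=\pi\|v\|_2^2,\qquad\int_0^\infty|F'|^2\leq\pi\,\frac{T^2}4\,\|v\|_2^2 .
\]
On every interval $I$ of length $1/T$,
\[
\max_I|F|^2\leq T\int_I|F|^2+2\int_I|FF'| .
\]
Sum over a partition of $\Rp$ into such intervals and apply the Cauchy--Schwarz inequality. This gives $\int|F|^2d\mu\leq2\pi TQ(1/T)\|v\|_2^2$. Taking $v=\phi_iu$ in (\ref{EQ4}) proves the upper bound.

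For the lower bound, fix a closed interval $I$ of length $1/T$ with $\mu(I)>0$ and center $\omega_0$. Set $\psi(t)=\int_Ie^{-\ii\omega(t-t_0)}d\mu(\omega)$. For $\omega\in I$ and $t\in A$ we have $|(\omega-\omega_0)(t-t_0)|\leq1/4$. Hence $|\psi|\geq\kappa\mu(I)$ on $A$, where $\kappa=\cos(1/4)$. Moreover,
\[
\left|\int v\psi\right|^2=\left|\int_IF\,d\mu\right|^2\leq\mu(I)\int|\widehat v|^2d\mu .
\]
Given a test function $u$ vanishing outside $A$, define real functions $u_1,u_2$ by $u_1+\ii u_2=\kappa\mu(I)u/\psi$ on $A$, and by zero elsewhere. They are test functions, and
\begin{align*}
\kappa^2\mu(I)^2\left(\int\phi_iu\right)^2&=\left|\int\phi_iu_1\psi+\ii\int\phi_iu_2\psi\right|^2\\
&\leq2\mu(I)\int\Big(|\widehat{\phi_iu_1}|^2+|\widehat{\phi_iu_2}|^2\Big)d\mu .
\end{align*}
Summing over $i$ gives $\kappa^2\mu(I)G[u]\leq4S_A(G\cdot f)$. Since $\kappa^2/4>1/5$, it remains to take the supremum over $u$ and $I$.
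\eop

\textbf{Proof of Theorem \ref{THM1}:}
Let $q(t)=Q(1/t)$. This function is positive and non-increasing, so
\begin{equation}\label{EQ10}
W(s,t)=\int_0^{f(0)}\mathbf 1_{\{q>x\}}(s)\,\mathbf 1_{\{q>x\}}(t)\,dx .
\end{equation}
The sets $A_j=\{t:2^{-j-1}<q(t)/f(0)\leq2^{-j}\}$, $j\geq0$, partition $\Rp$. Put $y_j^2=2^{-j-1}f(0)S_{A_j}(G)$. Apply Lemma \ref{LEM2} to $A_j\cap[0,T]$ with $T\in A_j$, and let $T$ increase to exhaust $A_j$. This gives $y_j^2\leq5S_{A_j}(G\cdot f)$. By (\ref{EQ2}),
\[
\sum_jy_j^2\leq5\,S(G\cdot f).
\]
If $x\geq2^{-j-1}f(0)$, then $\{q>x\}\subset A_0\cup\dots\cup A_j$. By (\ref{EQ10}), (\ref{EQ2}) and Young's convolution inequality, every test function satisfies
\begin{align*}
(GW)[u]&=\int_0^{f(0)}G[u\mathbf 1_{\{q>x\}}]\,dx
\leq\sum_j2^{-j-1}f(0)\Big(\sum_{i\leq j}S_{A_i}(G)^{1/2}\Big)^2\\
&=\sum_j\Big(\sum_{i\leq j}2^{-(j-i)/2}y_i\Big)^2\leq(1-2^{-1/2})^{-2}\sum_iy_i^2 .
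\end{align*}
Since $(1-2^{-1/2})^{-2}<12$, the lower bound follows.

For the upper bound, let $\tau(A)=\int_AG(t,t)\,dt$ and $A'_j=\{t>0:4^j<m(t)\leq4^{j+1}\}$ for $j\in\mathbb Z$. Apply Lemma \ref{LEM2} to $A'_j\cap[0,T]$ with $T\in A'_j$, and exhaust $A'_j$ as before. We obtain
\[
S_{A'_j}(G\cdot f)^{1/2}\leq\sqrt{2\pi}\;2^{j+1}\tau(A'_j)^{1/2}
\leq4\sqrt{2\pi}\int_{2^{j-1}}^{2^j}\tau(\{m>x^2\})^{1/2}dx .
\]
Summing over $j$ and using (\ref{EQ2}) gives $S(G\cdot f)^{1/2}\leq4\sqrt{2\pi}\,U$. The remaining assertions follow from Lemma \ref{LEM1}.
\eop

\textbf{Proof of Theorem \ref{THM2}:}
For $\rho>0$, let $\Gamma_\rho(s,t)=(st)^k\Gamma(\rho s,\rho t)$. Apply Lemma \ref{LEM2} on the intervals $[l/\rho,(l+1)/\rho)$, $l\geq0$, and then use (\ref{EQ2}):
\[
S(\Gamma_\rho\cdot f)\leq2\pi\,\frac{Q(\rho)}{\rho^{2k+2}}
\left(\sum_{l\geq0}\Big(\int_l^{l+1}x^{2k}\Gamma(x,x)\,dx\Big)^{1/2}\right)^2 .
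\]
The series converges by (\ref{EQ5}). Since $(G\cdot f)[u]=\int(\Gamma_\rho\cdot f)[u]\,d\nu(\rho)$ when $\nu(\{0\})=0$, the gain is at most a constant times the integral in (\ref{EQ7}).

For the converse, let $R_n=(2^{-n-1},2^{-n}]$ and $A_n=(\eta2^{n-1},\eta2^n]$ for $n\in\mathbb Z$. Let $G_n$ be the part of the mixture (\ref{EQ6}) that comes from $\rho\in R_n$. Then $G-G_n$ is a kernel, and by (\ref{EQ5}) we have $G_n\geq c(\eta2^{n-1})^{2k}\nu(R_n)$ on $A_n\times A_n$. Lemmas \ref{LEM1} and \ref{LEM2}, with $T=2^n$, give
\begin{align*}
S_{A_n}(G\cdot f)\geq S_{A_n}(G_n\cdot f)&\geq\frac c5\,Q(2^{-n})\,(\eta2^{n-1})^{2k+2}\,\nu(R_n)\\
&\geq\frac c5\Big(\frac\eta4\Big)^{2k+2}\int_{R_n}\frac{Q(\rho)}{\rho^{2k+2}}\,d\nu(\rho).
\end{align*}
The sets $A_n$ are disjoint, so (\ref{EQ2}) allows us to sum over $n$. This gives the lower bound when $\nu(\{0\})=0$. If $\nu(\{0\})>0$, the same argument applied to the atom on $[0,T]$ gives
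\[
S(G\cdot f)\geq\frac{c\,\nu(\{0\})}{5(k+1)^2}\,T^{2k+1}m(T),
\]
which tends to infinity with $T$ by (\ref{EQ3}).
\eop

\textbf{Proof of Theorem \ref{THM3}:}
Let $u$ be a test function and $v=bu$. Let $E\subset\Rp$ have measure $0<r<\infty$, and split $v$ at time $T=1/r$. The transform of the first part is bounded by $B(T)$, and Plancherel's theorem applies to the second. Therefore
\begin{equation}\label{EQ11}
\int_E|\widehat v|^2\leq2rB(T)^2+2\pi\int_T^\infty b^2\leq2\pi\int_0^\infty b(t)B(t)\min\{r,1/t\}\,dt,
\end{equation}
where we used $B(T)^2=2\int_0^TbB$ and $b(t)\leq B(t)/t$.

Write $d\mu=d\mu_s+p\,d\omega$ with $\mu_s$ singular, and put $r(y)=|\{p>y\}|$. Apply (\ref{EQ11}) to $E=\{p>y\}$ and integrate over $y>0$. For the singular part, use $|\widehat v|^2\leq2\int_0^\infty bB$. This yields
\[
K_b[u]\leq2\pi\int_0^\infty b(t)B(t)\left(\mu_s(\Rp)+\int_0^\infty\min\{r(y),1/t\}\,dy\right)dt .
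\]
It remains to bound the bracket by $Q^*(\delta)$, where $\delta=1/t$. Let $y_0=\inf\{y>0:r(y)\leq\delta\}$. If $y_0=0$, take $E=\{p>0\}$. Otherwise, take $E$ of measure $\delta$ with $\{p>y_0\}\subset E\subset\{p\geq y_0\}$. In both cases $|E|\leq\delta$, and $|E\cap\{p>y\}|=\min\{r(y),\delta\}$ for all $y>0$. After adding to $E$ a null set that carries $\mu_s$, the bracket equals $\mu(E)$. This proves the inequality, and (\ref{EQ8}) gives the criterion for regular $\mu$.

If $\mu$ has an atom, then $Q\geq Q(0)>0$ while $Q^*\leq f(0)$. If $\mu$ has a density bounded by $P$, then $Q^*(\delta)\leq\min\{P\delta,f(0)\}$, while $Q(\delta)\geq Q(1)\min\{\delta,1\}/2$ by (\ref{EQ3}). Finally, on an interval where the density is monotone, the heaviest subset of a given measure is a subinterval. With $n$ such intervals, $Q^*\leq nQ$.
\eop

\textbf{Proof of Theorem \ref{THM4}:}
For $f\in\mathcal C$ we have $N(b)\geq N_0(b)$ and $U(b)\leq3U_0(b)$. Hence (\ref{EQ8}) gives necessity in (i) and sufficiency in (ii).

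For sufficiency in (i), define
\[
\overline Q(x)=\inf_{\delta>0}\,(1+x/\delta)\,Q_0(\delta),\qquad x>0 .
\]
This function is concave and non-decreasing, and $Q_0\leq\overline Q\leq2Q_0$ by (\ref{EQ3}). The finite measure with $\mu([0,x])=\overline Q(x)$ is the sum of a non-increasing density and a possible atom at the origin. Thus $Q=Q^*=\overline Q$. The corresponding $f$ lies in $\mathcal C$, and Theorem \ref{THM3} gives $S(K_b)\leq4\pi N_0(b)$.

For necessity in (ii), assume $U_0(b)=\infty$. We look for $f\in\mathcal C$ that $b$ does not stabilize. If $b\notin L^2$, then $f_0$ will do, by (\ref{EQ8}) and (\ref{EQ9}). So let $b\in L^2$. Then $m_0(t)=tQ_0(1/t)$ is unbounded, because $U_0(b)\leq(\sup m_0)^{1/2}\|b\|_2$. After multiplying $f_0$ by a constant, we may assume $Q_0(1)=1$.

\emph{Step 1: blocks of scales.} Let $a_n=m_0(2^n)$ for $n\geq0$. We have $a_0=1$ and $a_n\leq a_{n+1}\leq2a_n$. Also $m_0\leq2a_n$ on $[2^n,2^{n+1})$, so $a_n\to\infty$. Hence the sets
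\[
\Lambda_j=\{n\geq0:2^j\leq a_n<2^{j+1}\}=\{n_j,\dots,n_{j+1}-1\},\qquad j\geq0,
\]
are non-empty finite blocks of consecutive integers, with $n_0=0$. Put
\[
\beta_n=2^nb(2^n)^2,\qquad\sigma_j=\sum_{n\in\Lambda_j}\beta_n .
\]
On $[0,1)$ we have $m_0\leq2$. On $[2^{n_j},2^{n_{j+1}})$ we have $m_0\leq2^{j+2}$, and the integral of $b^2$ over this interval is at most $\sigma_j$. Subadditivity of the square root gives $U_0(b)\leq\sqrt2\,b(0)+2\sum_j(2^j\sigma_j)^{1/2}$. Therefore
\begin{equation}\label{EQ12}
\sum_{j\geq0}(2^j\sigma_j)^{1/2}=\infty .
\end{equation}

\emph{Step 2: proportions.} For each $j$ there are numbers $\theta_n\geq0$, $n\in\Lambda_j$, such that
\begin{equation}\label{EQ13}
\sum_{n\in\Lambda_j}\theta_n=1,\qquad2^{n-n_j}\theta_n\in\mathbb Z,\qquad\sum_{n\in\Lambda_j}(\theta_n\beta_n)^{1/2}\geq\frac{\sigma_j^{1/2}}3 .
\end{equation}
Indeed, if $\beta_n\geq\sigma_j/8$ for some $n\in\Lambda_j$, take $\theta_n=1$ for that $n$ and zero for the others. Otherwise, round each $\beta_n/\sigma_j$ down to a multiple $\theta_n$ of $2^{-(n-n_j)}$. The total loss is at most $\sum_{i\geq0}\min\{1/8,2^{-i}\}=5/8$. Hence
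\[
\sum_{n\in\Lambda_j}(\theta_n\beta_n)^{1/2}\geq\sigma_j^{1/2}\sum_{n\in\Lambda_j}\theta_n\geq\frac38\,\sigma_j^{1/2}.
\]
Adding the deficit $1-\sum\theta_n$ to the last number of the block gives (\ref{EQ13}).

\emph{Step 3: random sets.} A dyadic interval of level $n$ is a set $[l2^{-n},(l+1)2^{-n})$ with $l\in\mathbb Z$. We construct sets $E_j$ of measure $2^{-j}$, each a union of dyadic intervals of level $n_j$, starting from $E_0=[0,1)$.

Given $E_j$, cut each of its intervals of level $n_j$ into \emph{cells}, using $2^{n-n_j}\theta_n$ dyadic intervals of level $n$ for every $n\in\Lambda_j$. By (\ref{EQ13}), this can be done by placing the cells from left to right in order of decreasing length. In total, $E_j$ has $2^{n-j}\theta_n$ cells of level $n$. From each cell keep the left or the right half, according to an independent fair coin. The retained halves have level at most $n_{j+1}$, and we let $E_{j+1}$ be their union.

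The probability densities $p_j=2^j\mathbf 1_{E_j}$ form a martingale, since
\begin{equation}\label{EQ14}
p_{j+1}=p_j+2^j\sum_I\epsilon_I\chi_I .
\end{equation}
Here $I$ runs over the cells of $E_j$, the $\epsilon_I$ are the new random signs, and $\chi_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere.

\emph{Step 4: concentration.} Let $D$ be a dyadic interval of level $n\in\Lambda_j$. Every cell of $E_i$ with $i\geq j+1$ has level greater than $n$, so it is contained in $D$ or disjoint from it. By (\ref{EQ14}), for every $J$ and every outcome,
\[
\int_Dp_J=\int_Dp_{\min\{J,j+1\}}\leq2^{j+1-n}\leq2Q_0(2^{-n}).
\]
An interval of length $\delta\in(2^{-n-1},2^{-n}]$ is covered by two dyadic intervals of level $n$. Its mass is thus at most $4Q_0(2^{-n})\leq8Q_0(\delta)$. For $\delta>1$, the mass is at most $1\leq Q_0(\delta)$. So the concentration function of $p_J\,d\omega$ is always at most $8Q_0$.

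\emph{Step 5: Fourier transforms.} Let $j<J$, $n\in\Lambda_j$ and $2^{n-1}<t\leq2^n$. A cell $I$ of level $n$ satisfies $1/2<t|I|\leq1$, so
\[
|\widehat{\chi_I}(t)|=\frac{4\sin^2(t|I|/4)}t\geq\frac{2^{-n}}9 .
\]
For $Z=\sum\epsilon_Ic_I$ with complex coefficients, Khintchine's inequality gives $\mathbb E|Z|\geq3^{-1/2}(\sum|c_I|^2)^{1/2}$; this follows from H\"older's inequality and $\mathbb E|Z|^4\leq3(\mathbb E|Z|^2)^2$. By symmetry, $\mathbb E|a+Z|\geq\mathbb E|Z|$ for every constant $a$. Apply these facts to (\ref{EQ14}), conditionally on the first $j$ stages, and keep only the cells of level $n$ in the sum of squares. Together with the martingale property, we get
\[
\mathbb E|\widehat{p_J}(t)|\geq\mathbb E|\widehat{p_{j+1}}(t)|
\geq\frac{2^j\,(2^{n-j}\theta_n)^{1/2}\,2^{-n}}{9\sqrt3}\geq\frac{(2^{j-n}\theta_n)^{1/2}}{16}.
\]
Multiply by $b(t)\geq b(2^n)$, integrate over $(2^{n-1},2^n]$, and sum. By (\ref{EQ13}),
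\[
\mathbb E\int_0^\infty b\,|\widehat{p_J}|\geq\frac1{32}\sum_{j<J}\sum_{n\in\Lambda_j}(2^j\theta_n\beta_n)^{1/2}\geq\frac1{96}\sum_{j<J}(2^j\sigma_j)^{1/2}.
\]
By (\ref{EQ12}), the right side tends to infinity with $J$.

\emph{Step 6: conclusion.} If the spectral measure is a probability density $p$, then
\[
K_b[u]=\int|\widehat{bu}|^2p\geq\left|\int\widehat{bu}\,p\right|^2=\left|\int bu\,\widehat p\right|^2 .
\]
Taking for $u$ truncations of the sign of the real or imaginary part of $\widehat p$ shows that $S(K_b)^{1/2}\geq\frac12\int_0^\infty b|\widehat p|$. By Step 5, for each $l\geq1$ we can therefore pick an outcome $p^{(l)}$ of some $p_J$ whose kernel has gain at least $4^l$. Let $\mu_0$ be the spectral measure of $f_0$, and set
\[
d\mu=d\mu_0+\sum_{l\geq1}2^{-l}p^{(l)}\,d\omega .
\]
By Step 4, $Q_0\leq Q\leq9Q_0$, so the corresponding $f$ belongs to $\mathcal C$. By (\ref{EQ4}), its kernel satisfies $S(K_b)\geq2^{-l}4^l$ for every $l$. Hence it is not stable.
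\eop

\textbf{Proof of Theorem \ref{THM5}:}
Suppose that $\alpha<1$ and $K_b$ is stable. By (\ref{EQ8}) and (\ref{EQ9}), $Q(1/T)\leq2N(b)/B(T)^2=O(T^{2\alpha-2})$ as $T\to\infty$. Hence $d\geq2-2\alpha$, which proves instability for $\alpha<1-d/2$.

If $\alpha>1-d/2$, choose a real number $d'<d$ with $2\alpha+d'>2$. Then $Q(\delta)\leq C\delta^{d'}$ for $0<\delta\leq1$. By Lemma \ref{LEM2} with $T=2^n$, the gain of $K_b$ on $[2^{n-1},2^n)$ is $O(2^{n(2-d'-2\alpha)})$ for $n\geq1$. The gain on $[0,1)$ is finite, so (\ref{EQ2}) gives $S(K_b)<\infty$.
\eop

\textbf{Proof of Corollary \ref{COR1}:}
Integrable envelopes always stabilize $f$, since $K_b[u]\leq f(0)\|b\|_1^2$. If $\mu$ has an atom, (\ref{EQ8}) and (\ref{EQ9}) show that no others do. If it has none, then $Q(\delta)\to0$ as $\delta\to0$. Choose $T_l\geq2^l$ with $Q(1/T_l)\leq4^{-l}$, and let $b=\sum_{l\geq1}T_l^{-1}\mathbf 1_{[0,T_l]}$. This envelope is not integrable. However, the triangle inequality in $L^2(\mu)$ and Lemma \ref{LEM2} give
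\[
S(K_b)^{1/2}\leq\sum_{l\geq1}\big(2\pi Q(1/T_l)\big)^{1/2}<\infty .
\]

Stabilizing envelopes always lie in $L^2$, by (\ref{EQ8}) and (\ref{EQ9}). The measure $\mu$ has a bounded density exactly when $m$ is bounded. In that case $U(b)\leq(\sup m)^{1/2}\|b\|_2$, so every square integrable envelope stabilizes $f$. Otherwise, by (\ref{EQ3}) there are $T_l\geq1$ with $m(T_l)\geq8^l$. The envelope $b=\sum_{l\geq1}2^{-l}T_l^{-1/2}\mathbf 1_{[0,T_l]}$ lies in $L^2$, while (\ref{EQ9}) gives $N(b)\geq4^{-l}m(T_l)/2\to\infty$.
\eop

\textbf{Proof of Lemma \ref{LEM3}:}
Let $S'$ be the supremum of $\int|\sum_nb_nu_ne^{-\ii\omega n}|^2d\mu(\omega)$ over finitely supported real sequences with $|u_n|\leq1$. As in Lemma \ref{LEM1}, the discrete kernel is stable if and only if $S'<\infty$. For a test function $u$,
\[
\widehat{bu}(\omega)=\int_0^1e^{-\ii\omega x}\sum_nb_n\,u(n+x)\,e^{-\ii\omega n}\,dx,
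\]
so Minkowski's inequality gives $S(K_b)\leq S'$. Conversely, take $u(t)=u_{\lfloor t\rfloor}$. Since $|\int_0^1e^{-\ii\omega x}dx|\geq2/\pi$ on $[0,\pi]$, the same formula gives $S(K_b)\geq4S'/\pi^2$.
\eop

\end{document}
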